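# Limits of population size estimation from capture-recapture designs with $L_1$-bounded interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the assumption behind lasso smoothing can relieve the curse of dimensionality in capture-recapture designs with $K$ samples and $n$ observed subjects. The model is log-linear with no $K$-way interaction. The remaining interactions have $L_1$-norm at most a known value $R$, which stays bounded, and the fraction of the population that is missed stays away from zero. We give an explicit rate, computed from the expected cell counts, that characterizes the attainable accuracy up to constants free of $n$ and $K$. It is a lower bound on the length of uniformly valid confidence intervals at every distribution whose interaction norm is at most $R/2$, and a polynomial-time procedure attains it, in both cases whenever it is below a constant. Empty cells are allowed.

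For fixed $R$ and samples with capture odds within a factor of two of $1/K$, the minimax error is not monotone in $K$. Its largest value over $K$ is $2^{-(1+o(1))\log n/\log\log n}$. Consistency uniformly in $K$ is therefore possible, but no estimator has a polynomial rate uniformly in $K$. The error is $n^{-\beta/(2\beta+1)+o(1)}$ for $K\sim(\log n)^{1+\beta}$ with $\beta>0$, and it returns to order $n^{-1/2}$ when $K$ is a positive power of $n$.

## 1 Introduction

Disease registers and surveys each record only part of a population, and their overlaps are routinely used to estimate how many cases all of them have missed [1]. This requires an identification assumption. The standard one is that the log-linear model for the $K$ samples has no $K$-way interaction [2, 3]. The resulting estimand contains the logarithm of each of the $2^K-1$ observable cell probabilities, so a single empty cell leaves the nonparametric maximum likelihood estimator (NPMLE) undefined.

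You et al. [4] addressed this by fitting the log-linear coefficients with an undersmoothed lasso and then applying a targeted maximum likelihood (TMLE) update. They prove efficiency for fixed $K$, where all cells eventually fill, and they present the estimator as a solution to the curse of dimensionality. This leaves open what any estimator can achieve when the coefficients satisfy a lasso constraint and the cells do not fill.

Related work treats other parts of the problem. Chan, Silverman and Vincent [5] study the existence of estimates in sparse tables. Das, Kennedy and Jewell [6] and Dulce Rubio and Kennedy [7] obtain efficiency bounds and doubly robust estimators when the identification assumption concerns a specified set of samples, and [7] also allows one specified interaction to be bounded instead of zero. Sun et al. [8] construct intervals under bounds on pairwise dependence.

The closest general theory is that of Donoho [9] and Low [10] on optimal intervals, and its extension to approximate moment conditions by Armstrong and Kolesár [11]. From this work we take the two-point argument for interval length and the principle of weighting equations to balance worst-case bias against variance. The efficiency results in [11] cover $\ell_p$ bounds for a fixed number of asymptotically normal moments with violations of order $n^{-1/2}$. Here there are $2^K-K-1$ approximate equations, their violations need not shrink, and most may be impossible to evaluate because of empty cells.

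In this paper we prove matching lower and upper bounds whose constants do not depend on $n$, on $K$ or on the relative sizes of the samples. They require a bounded $L_1$-norm of the interactions and a missed fraction bounded away from zero. We know of no earlier minimax rate for this model. The lower bound applies to every estimator, including any TMLE. For the upper bound, we show that the log-linear model implies an approximate linear constraint, which can be learned from the data and used in the linear plug-in formula of [4].

### 1.1 Paper outline

Section 2 defines the model and the rate. Section 3 gives the lower bound, and Section 4 gives the estimator and confidence interval. Section 5 evaluates the rate as the number of samples grows and compares it with the efficiency bound of [4]. Section 6 summarizes the results and their limitations. The proofs are in the appendix.

## 2 Statistical formulation of the problem

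### 2.1 The data and its distribution

Let $K\ge2$. We record a capture history as the set $T\subseteq[K]=\{1,\dots,K\}$ of samples that caught the subject. Its distribution in the population is $P^*$, and $\psi=1-P^*(\emptyset)$ is the probability of being caught. As in [4], the data are $n$ independent draws from
$$P(T)=P^*(T)/\psi,\qquad T\ne\emptyset .$$
We write $P_n$ for the empirical distribution and $Pf=\sum_{T\neq\emptyset}P(T)f(T)$. For a vector $x$, let $x^T=\prod_{k\in T}x_k$. Let $\mathcal I=\{S\subseteq[K]:|S|\ge2\}$.

### 2.2 Full-data model and target parameter

A strictly positive $P^*$ has a unique representation
$$P^*(T)=P^*(\emptyset)\,\rho^T h(T),\qquad h(T)=\exp\Big(\sum_{S\in\mathcal I,\ S\subseteq T}a_S\Big).\tag{1}$$
Here $\rho_k$ is the odds of capture by sample $k$ for a subject missed by the other samples. The $a_S$ are the interaction coefficients, in the parametrization used by the lasso of [4]. The model $\mathcal M(R,\Lambda)$ is defined by
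$$a_{[K]}=0,\qquad \sum_{S\in\mathcal I}|a_S|\le R,\qquad \sum_{k=1}^K\rho_k\le\Lambda .$$

The first condition is the identification assumption. The second expresses the lasso constraint as a model assumption. It bounds the variation norm of $\log h$ used by the highly adaptive lasso [12]. The third says that a non-negligible fraction of the population is missed. It holds whenever $1-\psi\ge1/(1+\Lambda)$, and together with the second it implies $1-\psi\ge e^{-R-\Lambda}$. We leave the main effects $\log\rho_k$ out of the $L_1$-norm, since including them would force $1-\psi=O(2^{-K})$.

We work with $\theta=\log\{(1-\psi)/\psi\}$. Then $P(T)=e^\theta\rho^Th(T)$, and $a_{[K]}=0$ gives
$$\theta=\theta(P)=\sum_{T\ne\emptyset}(-1)^{|T|+1}\log P(T).\tag{2}$$
Thus $P$ determines $P^*$, and we write $P\in\mathcal M(R,\Lambda)$. Because $d\log\psi/d\theta=-(1-\psi)$, a small error in $\theta$ has the same order as the relative error in $\psi$, or in the population size $n/\psi$.

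Throughout, $R_0>0$, $\Lambda>0$ and $\alpha\in(0,1/3)$ are fixed, and $0<R\le R_0$. The letters $c$ and $C$ denote positive constants that depend only on $(R_0,\Lambda,\alpha)$ and may change between uses. We write $x\asymp y$ for $cy\le x\le Cy$. Procedures may be randomized. An interval is *honest* if it covers $\theta(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M(R,\Lambda)$.

### 2.3 The rate

Let $\varepsilon_n(P)$ be the unique positive solution of $F(\varepsilon)=1$, where
$$F(u)=\sum_{S\in\mathcal I}\min\Big\{nP(S)\,u^2,\ \frac uR\Big\}.\tag{3}$$
Define
$$s_n(P)=\{nP([K])\}^{-1/2},\qquad r_n(P)=\min\{\varepsilon_n(P),\,s_n(P)\}.\tag{4}$$

To interpret (3), note that each $S\in\mathcal I$ supplies an equation
$$\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\log P(T)=\theta-(-1)^{|S|}a_S .$$
This is the identity used for a single $S$ in [7]. Informally, if $\theta$ moves by $u$, each equation either shows the change, contributing information of order $nP(S)u^2$, or absorbs it in $a_S$, using a fraction $u/R$ of the norm.

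There is also a more explicit form. Let
$$G=\min_{D\subseteq\mathcal I}\max\Big\{\frac{|D|}R,\ \sqrt{nP(\mathcal I\setminus D)}\Big\}.$$
Then
$$G\le 1/\varepsilon_n(P)\le2G.\tag{5}$$
Indeed, $F(u)=\min_D\{|D|u/R+nP(\mathcal I\setminus D)u^2\}$. The minimizer at $u=\varepsilon_n$ gives the first inequality, and $F(1/(2G))\le3/4$ gives the second. The best $D$ of a given size consists of the most frequent recapture patterns.

## 3 Lower bound for estimators and confidence intervals

**Theorem 1.** *There is $c>0$ such that the following holds for all $n\ge1$, $K\ge2$, $0<R\le R_0$ and $P_0\in\mathcal M(R/2,\Lambda)$. Put $\delta=c\min\{1,r_n(P_0)\}$, with $r_n$ computed using $R$. There is $P_1\in\mathcal M(R,\Lambda)$, with odds satisfying $\rho_{0,k}/2\le\rho_{1,k}\le\rho_{0,k}$ for all $k$, such that*
$$\theta(P_1)-\theta(P_0)\ge\delta,\qquad \mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le\alpha .$$
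*Consequently, every estimator has error at least $\delta/2$ with probability at least $(1-\alpha)/2$ under one of these two distributions. Under $P_0$, every honest interval has length at least $\delta$ with probability at least $1-3\alpha$.*

The theorem applies in particular when the samples are independent under $P_0$. An honest interval therefore cannot improve on $r_n$ even when the true interactions all vanish. The conclusions also hold in any larger model, including the unrestricted model of [4].

A small example shows the mechanism. Take five independent samples with $\rho_k=0.1$. Multiply $P^*(\emptyset)$ and $P^*([5])$ by $e^{0.2}$ and renormalize. The five-way interaction remains zero, the other 25 interactions become $\pm0.2$, and the ratio of missed to observed subjects rises by 22%. Since $P([5])<1.7\times10^{-5}$, the laws of 1000 observations are within total variation distance $0.004$.

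In general, changing every interaction costs too much $L_1$-norm. The proof instead approximates the indicator of the unobserved cell by keeping those terms of its Bahadur expansion [13] that correspond to frequent patterns.

## 4 Estimator attaining the lower bound, and statistical inference

If $P^*$ satisfies a linear constraint $\sum_TP^*(T)f(T)=0$ with $f(\emptyset)\neq0$, then $\psi=f(\emptyset)/\{f(\emptyset)-Pf\}$ [4]. Empty cells do not prevent the use of this formula. The following algorithm learns an $f$ for which the constraint holds approximately.

> **Algorithm 1: Capped linear constraint estimator**
>
> **Input:** the $n$ capture histories and the bound $R$.
>
> Draw independent Poisson variables $n_1,\dots,n_4$ with mean $n/8$, and take consecutive disjoint folds of these sizes. Let $N_T^{(i)}$ count pattern $T$ in fold $i$.
>
> 1. **Weights.** Let $\hat\varepsilon$ solve $\hat F(\hat\varepsilon)=1$, where $\hat F(u)=\sum_{S\in\mathcal I}\min\{N_S^{(1)}u^2,u/R\}$. Put
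> $$\hat\tau=\frac1{R\hat\varepsilon},\qquad \phi_S=\frac{\hat\tau}{\max\{\hat\tau,N_S^{(1)}\}} .$$
> 2. **Initial estimate.** Compute
> $$\tilde M=\frac{\sum_{j<k}\phi_{\{j,k\}}N^{(2)}_{\{j\}}N^{(2)}_{\{k\}}}{\sum_{j<k}\phi_{\{j,k\}}N^{(2)}_{\{j,k\}}}.$$
> 3. **Constraint.** Put $\hat\rho_k=N^{(3)}_{\{k\}}/\tilde M$ and
> $$f(T)=\sum_{S\in\mathcal I}\phi_S(-1)^{|S\cap T|}\hat\rho^{\,S\setminus T}.$$
> 4. **Plug-in.** With $P^{(4)}$ the empirical distribution of fold 4, put
> $$\hat\theta_{\rm cap}=\log\{-P^{(4)}f/f(\emptyset)\}.$$
>
> **Result:** $(\hat\theta_{\rm cap},\hat\varepsilon)$.

If the folds need more than $n$ observations, or if fold 1 contains no recaptured subject, set $\hat\varepsilon=\infty$. An undefined estimate of $\theta$ is set to zero. Step 2 is a weighted version of Chao's estimator for sparse data [14].

The algorithm does not need to enumerate the cells. At most $n$ weights differ from one, and for any vector $x$,
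$$\sum_{S\subseteq[K]}(-1)^{|S\cap T|}x^{S\setminus T}=\mathbb 1\{T=\emptyset\}\prod_k(1+x_k).\tag{6}$$
Each value of $f$ is therefore obtained from (6) by correcting at most $n+K+1$ terms. The algorithm uses $O(n^2K)$ arithmetic operations.

Let $\hat s=\{nP_n([K])\}^{-1/2}$ and $\hat r=\min(\hat\varepsilon,\hat s)$. The final estimator $\hat\theta$ is $\hat\theta_{\rm cap}$ if $\hat\varepsilon\le\hat s$, and the NPMLE $\theta(P_n)$ otherwise. For constants $c_1,C_1$, let
$$I=[\hat\theta-C_1\hat r,\ \hat\theta+C_1\hat r]\quad\text{if }\hat r\le c_1,\qquad I=\mathbb R\quad\text{otherwise}.$$

**Theorem 2.** *There are constants $c_1,C_1,c,C$, depending only on $(R_0,\Lambda,\alpha)$, such that for all $n\geq 1$, $K\ge2$ and $0<R\le R_0$ the interval $I$ is honest. Moreover, for every $P\in\mathcal M(R,\Lambda)$ with $r_n(P)\le c$,*
$$\Pr\big\{|\hat\theta-\theta(P)|\le Cr_n(P)\ \text{ and }\ \mathrm{length}(I)\le Cr_n(P)\big\}\ge1-\alpha .$$

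By Theorems 1 and 2, one interval has optimal length, up to constants, at every $P\in\mathcal M(R/2,\Lambda)$ with $r_n(P)\le c$. It requires no knowledge of the individual odds or of which interactions are present. No lower bound on the individual cell probabilities is assumed.

## 5 Evaluating the rate as the number of samples grows

### 5.1 Samples of comparable size

Fix $R>0$. Let $\mathcal B_K$ consist of the $P\in\mathcal M(R,2)$ with $1/(2K)\le\rho_k\le2/K$ for all $k$. This describes a fixed total effort spread over $K$ samples. Define the minimax error
$$r^*(n,K)=\inf\Big\{t:\ \text{some estimator }\hat\psi\text{ has }\sup_{P\in\mathcal B_K}\Pr(|\hat\psi-\psi|>t)\le\alpha\Big\}.$$
Write $L=\log n/\log\log n$, with natural logarithms, and let $H_2$ be the binary entropy in bits.

**Theorem 3.** *Fix $R>0$ and $\alpha\in(0,1/3)$. Let $n\to\infty$ and $K=K_n\ge2$.*

*(a) If $K/L\to\kappa\in[0,1)$, then $r^*=n^{-(1-\kappa)/2+o(1)}$.*

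*(b) If $K/L\to\kappa\in(1,\infty)$, then $r^*=2^{-\{\kappa H_2(\min(1/2,\,1/\kappa))+o(1)\}L}$.*

*(c) If $\log K/\log\log n\to1+\beta$ with $0<\beta<\infty$, then $r^*=n^{-\beta/(2\beta+1)+o(1)}$.*

*(d) If $K\to\infty$, then $r^*=O(n^{-1/2})$ if and only if $\liminf\log K/\log n>0$. In that case $r^*$ is of exact order $n^{-1/2}$.*

*(e) The worst case over the number of samples is*
$$\sup_{K\ge2}r^*(n,K)=2^{-(1+o(1))\log n/\log\log n}.$$

For small $K$, the cell $[K]$ is observed and the $K$-way constraint is informative. For very large $K$, there are so many low-order interactions that the $L_1$ bound makes their average negligible. The hardest designs lie just beyond the point at which the cell $[K]$ becomes empty.

### 5.2 Samples of unequal size

**Proposition 1.** *Fix $R>0$ and $\beta>1$. Suppose that $\rho_k=k^{-\beta}$, $K\ge n^{1/(\beta+1)}$, $a_{[K]}=0$ and $\sum_S|a_S|\le R$. Then $r_n(P)=n^{-1/(\beta+1)+o(1)}$.*

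Thus a polynomial number of samples need not restore the rate $n^{-1/2}$ when a few samples account for most captures.

### 5.3 Comparison with the efficiency bound

The efficient influence curve in [4] gives the standard error
$$\Big\{\frac1n\Big(\sum_{T\ne\emptyset}\frac1{P(T)}-1\Big)\Big\}^{1/2}$$
for $\theta$ in the unrestricted model. On $\mathcal M(R,\Lambda)$ this has order $s_n(P)$, by (17) below.

**Proposition 2.** *Let $P\in\mathcal M(R,\Lambda)$, and let $m=nP([K])$ be the expected number of subjects caught by every sample. Then*
$$\min\{1,\ R\sqrt m\,2^{-K}\}\ \le\ \frac{r_n(P)}{s_n(P)}\ \le\ C\big(2^{-K/2}+R\sqrt m\,2^{-K}\big).$$

As $K\to\infty$, the efficient standard error therefore has the optimal order in the lasso model exactly when $m$ is at least of order $4^K/R^2$. For example, if $m=2^K$, all cells are occupied with probability tending to one. The efficient standard error is then of order $2^{-K/2}$, whereas $\hat\theta$ has error $O_P(2^{-K})$. This does not conflict with [4], where $K$ is fixed and $m\to\infty$.

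## 6 Discussion

### 6.1 Summary table

The table restates Theorem 3, for fixed $R$ and samples of comparable size.

| Number of samples | Minimax error |
|---|---|
| $K\sim\kappa L$, $0<\kappa<1$ | $n^{-(1-\kappa)/2+o(1)}$ |
| $K\sim\kappa L$, $1<\kappa\le2$ | $2^{-(1+o(1))K}$ |
| $K\sim\kappa L$, $\kappa>2$ | $2^{-(H_2(1/\kappa)+o(1))K}$ |
| $K\sim(\log n)^{1+\beta}$, $\beta>0$ | $n^{-\beta/(2\beta+1)+o(1)}$ |
| $K\ge n^\gamma$, $\gamma>0$ | of order $n^{-1/2}$ |
| worst $K$ | $2^{-(1+o(1))L}$ |

For these designs, a lasso constraint makes consistent estimation possible whatever the number of samples. However, no choice of initial fit, undersmoothing or targeting gives a polynomial rate uniformly in that number.

You et al. [4] emphasize sensitivity to the identification assumption. The guarantee for Algorithm 1 (Lemma 2) does not use $a_{[K]}=0$. Whenever $\varepsilon_n\le s_n$ and $\varepsilon_n$ is small, the optimal order of accuracy therefore comes from the $L_1$ bound alone, and it is this bound that needs substantive justification.

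The results have three main limitations. The constants depend on $R_0$ and $\Lambda$, so we have not determined the rate when the interaction norm diverges or the missed fraction tends to zero. The procedure takes $R$ as an input. Finally, the constants have not been optimized, and we make no claim about numerical performance at small sample sizes.

## 7 Appendix

Section 7.1 proves Theorem 1. Section 7.2 gives inequalities for the capped weights, which Section 7.3 uses to analyze Algorithm 1. Section 7.4 proves Theorem 2, and Sections 7.5 and 7.6 prove the results of Section 5. We repeatedly use
$$e^{-R}\le h(T)\le e^R,\qquad \sum_T\rho^T=\prod_k(1+\rho_k)\le e^\Lambda .$$

### 7.1 Lower bound

*Proof of Theorem 1.* All parameters refer to $P_0$, and $\varepsilon=\varepsilon_n(P_0)$. Put
$$D=\{S\in\mathcal I\setminus\{[K]\}:\ nP_0(S)\varepsilon^2>\varepsilon/R\},\qquad \mathcal T=\mathcal I\setminus D .$$
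By (3) and (4),
$$|D|\le R/\varepsilon,\qquad nP_0(\mathcal T)\le\varepsilon^{-2}+nP_0([K])\le2r_n^{-2}.\tag{7}$$
Define
$$\chi_S(T)=(-1)^{|S\cap T|}\rho^{S\setminus T}=\prod_{k\in S}\big\{\rho_k-(1+\rho_k)\mathbb 1(k\in T)\big\},\qquad q=\sum_{S\subseteq[K],\ S\notin\mathcal T}\chi_S .$$

*The size of $q$ on the observed cells.* Summing one coordinate at a time gives
$$\sum_T\rho^T\chi_S(T)\chi_{S'}(T)=\mathbb 1\{S=S'\}\,\rho^S\prod_k(1+\rho_k).$$
By (6), $q=-\sum_{S\in\mathcal T}\chi_S$ on nonempty patterns. Hence
$$P_0q^2\le e^{\theta+R+\Lambda}\sum_{S\in\mathcal T}\rho^S\le e^{2R+\Lambda}P_0(\mathcal T).\tag{8}$$

*The coefficients of $q$.* Write $q(T)=\sum_{U\subseteq T}q_U$. Expanding the products that define $\chi_S$ gives
$$1\le q_\emptyset\le e^\Lambda,\qquad -e^\Lambda\le q_{\{k\}}\le0,\qquad \sum_{U\in\mathcal I}|q_U|\le\sum_{S\in D}\prod_{k\in S}(1+2\rho_k)\le e^{2\Lambda}|D| .$$
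Also $q_{[K]}=0$, because $[K]\in\mathcal T$.

*The alternative.* Let $A=2(P_0q^2)^{1/2}$, which is at most $C$ by (8). Define
$$u(T)=q(T)+A(1-|T|),\qquad P_1^*(T)\propto P_0^*(T)e^{\delta u(T)} .$$
The $K$-way interaction remains zero. By (7), the interaction norm increases by at most $ce^{2\Lambda}R$, where $c$ is the constant in $\delta$. Each $\log\rho_k$ changes by $\delta(q_{\{k\}}-A)\in[-c(e^\Lambda+A),0]$. For small $c$, it follows that $P_1\in\mathcal M(R,\Lambda)$ and that its odds are as stated. For small $c$ we also have, on nonempty patterns,
$$\delta u\le\delta q\le c(e^\Lambda+e^{2\Lambda}R_0)\le1 .$$

*Separation.* Using $|e^z-1|\le2|z|$ for $z\le1$,
$$\theta(P_1)-\theta(P_0)=\delta u(\emptyset)-\log P_0e^{\delta u}\ \ge\ \delta(1+A)-2\delta P_0|q|\ \ge\ \delta .$$

*Distance between the observed laws.* Since $e^\theta\sum_k\rho_k=P_0(|T|=1)\le1$, we have $P_0(|T|=j)\le e^R\Lambda^{j-1}/j!$. Thus $P_0(|T|-1)^2\le C$, and (8) gives $P_0u^2\le CP_0(\mathcal T)$.

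Let $v=e^{\delta u/2}$. The Hellinger affinity of $P_0$ and $P_1$ is $\mathcal A=P_0v/(P_0v^2)^{1/2}$, so
$$1-\mathcal A^2=\min_{t\in\mathbb R}P_0(1-tv)^2\le P_0(1-v)^2\le\delta^2P_0u^2 .$$
By (7),
$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})^2\le1-\mathcal A^{2n}\le Cn\delta^2P_0(\mathcal T)\le2Cc^2,$$
which is at most $\alpha^2$ for small $c$.

*Consequences.* An estimator cannot be at distance less than $\delta/2$ from both targets, so its two error probabilities sum to at least $1-\alpha$. Under $P_0$, an honest interval misses $\theta(P_0)$ with probability at most $\alpha$, and misses $\theta(P_1)$ with probability at most $2\alpha$. It therefore contains both with probability at least $1-3\alpha$. ∎

### 7.2 Inequalities for capped weights

For $M,\tau>0$ and odds with $\sum_k\rho_k\le\Lambda$, define
$$\omega(S)=\min(M\rho^S,\tau),\qquad W=\sum_{S\in\mathcal I}\omega(S),\qquad W_2=\sum_{|S|=2}\omega(S),\qquad \Gamma=1+\Lambda+2e^\Lambda W_2/\tau .$$
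The next lemma controls weights of every order through the weights of pairs. This is why an initial estimate based on pairs suffices.

**Lemma 1.** *For $z\ge0$ and nonempty $V\subseteq[K]$,*
$$\sum_{J\cap V=\emptyset}\omega(V\cup J)z^{|J|}\le\omega(V)e^{z\Gamma},\tag{9}$$
$$\sum_{S\in\mathcal I}\omega(S)z^{|S|}\le z^2W_2e^{z\Gamma}.\tag{10}$$
*If $x>0$ and $|\log x|\le B/\Gamma$, then, with constants depending only on $B$,*
$$\sum_{S\in\mathcal I}\omega(S)x^{|S|}\asymp W.\tag{11}$$

*Proof.* Let $\gamma_k=\rho_k+e^\Lambda\tau^{-1}\sum_{j\ne k}\omega(\{j,k\})$, so that $\sum_k\gamma_k\le\Gamma$. We claim that
$$\omega(S\cup\{k\})\le\gamma_k\,\omega(S)\qquad(S\ne\emptyset,\ k\notin S).$$
If $M\rho^S\le\tau$, the left side is at most $\rho_k\omega(S)$. Otherwise $\omega(S)=\tau$. In that case choose $j\in S$. Since $\rho^{S\setminus\{j\}}\le e^\Lambda$, the left side is at most $e^\Lambda\omega(\{j,k\})\le\gamma_k\tau$. This proves the claim.

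Iterating gives $\omega(V\cup J)\le\omega(V)\gamma^J$, and summing over $J$ gives (9). Every $S\in\mathcal I$ contains a pair, so summing (9) over pairs $V$ gives (10).

For (11), fix a pair $p(S)$ in each $S\in\mathcal I$ and expand
$$(1+z)^{|S|-2}=\sum_{J\subseteq S\setminus p(S)}z^{|J|}.$$
Each set $V=S\setminus J$ lies in $\mathcal I$, and $(V,J)$ determines $S$. By (9),
$$\sum_{S\in\mathcal I}\omega(S)(1+z)^{|S|}\le(1+z)^2We^{z\Gamma}.$$
Take $z=e^{B/\Gamma}-1\le Be^B/\Gamma$. This gives the upper bound in (11) for both $x$ and $1/x$. The lower bound follows from the Cauchy–Schwarz inequality,
$$W^2\le\sum_{S\in\mathcal I}\omega(S)x^{|S|}\cdot\sum_{S\in\mathcal I}\omega(S)x^{-|S|}.\qquad∎$$

### 7.3 Accuracy of the capped estimator

Call a pair of statistics $(\tilde\theta,\hat u)$ *calibrated* to a rate $u=u_n(P)$ if, for every $\alpha>0$, there are constants $c$ and $C\ge1$ such that, uniformly in $n$, $K$, $R\le R_0$ and the distribution:

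(i) $\Pr(\hat u\ge u/C)\ge1-\alpha$;

(ii) if $u\le c$, then $\Pr(|\tilde\theta-\theta|\le Cu\text{ and }\hat u\le Cu)\ge1-\alpha$.

**Lemma 2.** *The pair $(\hat\theta_{\rm cap},\hat\varepsilon)$ is calibrated to $\varepsilon_n(P)$. This holds over all distributions (1) with $\sum_S|a_S|\le R$ and $\sum_k\rho_k\le\Lambda$, whether or not $a_{[K]}=0$.*

*Proof.* Extend the data to an infinite independent sequence, so that the four folds always exist. The counts $N^{(i)}_T$ are then independent Poisson variables with means
$$\mu_T=nP(T)/8=M\rho^Th(T),\qquad M=ne^\theta/8 .$$
Put $\mu_\emptyset=M$ and $\varepsilon=\varepsilon_n(P)$. The extended algorithm differs from the actual one only when $\sum_in_i>n$, in which case the actual $\hat\varepsilon$ is infinite. Since $F(u)\le nu^2$, we have $n\ge\varepsilon^{-2}$. By Chebyshev's inequality, the two algorithms differ with probability at most $2/n\le2\varepsilon^2$. It therefore suffices to study the extended algorithm.

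Both $F(u)/u$ and $\hat F(u)/u$ are nondecreasing. For $0<t\le1$, the Markov and Jensen inequalities give
$$\Pr(\hat\varepsilon\le t\varepsilon)\le E\hat F(t\varepsilon)\le F(t\varepsilon)\le t .$$
This proves (i).

For (ii), let $\varepsilon$ be below a sufficiently small constant. We discard a fixed number of events, each with a small fraction of the probability $\alpha$, and say that the remaining statements hold *with high probability*. Each step conditions on the earlier folds and assumes the conclusions of the earlier steps.

Put $\tau=1/(R\varepsilon)\ge1/(R_0\varepsilon)\ge1$ and use the notation of Lemma 1. Equation (3) reads $\sum_{S\in\mathcal I}\min\{nP(S),\tau\}=\varepsilon^{-2}$. Therefore
$$W\asymp\varepsilon^{-2}=R^2\tau^2,\qquad W\le e^\Lambda M .\tag{12}$$
By (10) with $z=1$, we have $W\le W_2\exp(1+\Lambda+2e^\Lambda W_2)$. Thus $W$, $W_2$, $M$ and $\tau$ all tend to infinity uniformly as $\varepsilon\to0$.

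**Step 1: the weights.** Let $A\ge1$. By Chebyshev's inequality, the probability that
$$|N^{(1)}_S-\mu_S|>\tfrac12\max(\mu_S,A\tau)\quad\text{for some }S\in\mathcal I$$
is at most
$$\sum_{S\in\mathcal I}\frac{4\mu_S}{\max(\mu_S,A\tau)^2}\le\frac4{A\tau^2}\sum_{S\in\mathcal I}\min(\mu_S,\tau)\le\frac{4R^2}A .$$
Take $A$ to be a large constant. With high probability, $\max(N^{(1)}_S,\tau)\asymp\max(\mu_S,\tau)$ for all $S\in\mathcal I$ simultaneously.

The variable $Q=\sum_{S\in\mathcal I}N_S^{(1)}\tau/\max(\mu_S,\tau)$ has mean of order $\varepsilon^{-2}$, and its variance is at most its mean. So, with high probability,
$$\hat F(\varepsilon)=\varepsilon^2\sum_{S\in\mathcal I}\frac{N_S^{(1)}\tau}{\max(N^{(1)}_S,\tau)}\asymp\varepsilon^2Q\asymp1 .$$
Monotonicity of $\hat F(u)/u$ now gives $\hat\varepsilon\asymp\varepsilon$ and $\hat\tau\asymp\tau$. Consequently
$$w_S:=M\rho^S\phi_S\asymp\omega(S)\qquad(S\in\mathcal I).$$
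For $|S|\le1$, set $\phi_S=w_S=0$.

**Step 2: the initial estimate.** Let $X$ and $Y$ be the numerator and denominator of $\tilde M$. Their means are
$$EX=M\sum_{|S|=2}w_S\asymp MW_2,\qquad EY=\sum_{|S|=2}w_Se^{a_S}\asymp W_2 .$$
Since $\phi_S\le1$, we have $\operatorname{Var}Y\le EY$ and
$$\operatorname{Var}X=\sum_k\mu_{\{k\}}\Big(\sum_{j\ne k}\phi_{\{j,k\}}\mu_{\{j\}}\Big)^2+\sum_{j<k}\phi_{\{j,k\}}^2\mu_{\{j\}}\mu_{\{k\}}\le(2\Lambda M+1)EX .$$
With high probability, $X/EX$ and $Y/EY$ are thus within $CW_2^{-1/2}\le1/2$ of one. The ratio $M\,EY/EX$ lies in $[e^{-R},e^R]$, and
$$\Big|\frac{M\,EY}{EX}-1\Big|\le\frac{C\max_{|S|=2}w_S}{W_2}\sum_{|S|=2}|a_S|\le CR\min(1,\tau/W_2)\le\frac{CR}\Gamma .$$
It follows that $\eta=M/\tilde M-1$ satisfies $1+\eta\ge c$ and $|\eta|\le C(R/\Gamma+W_2^{-1/2})$.

By (12), $\Gamma W_2^{-1/2}\le C(1+W^{1/2}/\tau)\le C$. Also $\Gamma\geq 1$ and $W_2/\Gamma\le\tau$. Hence
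$$|\eta|+|\log(1+\eta)|\le C/\Gamma,\qquad \eta^2W_2\le C(R^2\tau+1)\le C/\varepsilon .\tag{13}$$

**Step 3: the constraint.** We show that, with high probability,
$$Mf(\emptyset)\ge cW,\qquad \sum_T\mu_Tf(T)^2\le CW,\qquad \Big|\sum_T\mu_Tf(T)\Big|\le C/\varepsilon,\tag{14}$$
where the sums include $T=\emptyset$.

Write $\hat\rho_k=\rho_k(1+\eta+\xi_k)$. The $\xi_k$ are independent and centered, with variance $\sigma/\rho_k$, where $\sigma=(1+\eta)^2/M$. By (12) and (13), we have $M\sigma\le C$, $\sigma\le1$ and $\sigma\Gamma\le C$. For fixed coefficients $\ell_H$,
$$\operatorname{Var}\Big(\sum_H\ell_H\xi^H\Big)=\sum_{H\ne\emptyset}\frac{\ell_H^2\,\sigma^{|H|}}{\rho^H}.\tag{15}$$
Put $x=1+|\eta|+\sigma$, so that $0\le\log x\le C/\Gamma$.

*First bound in (14).* We have $Mf(\emptyset)=\sum_Sw_S\prod_{k\in S}(1+\eta+\xi_k)$. Its mean is of order $W$, by (11) and (13). Its coefficients satisfy
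$$0\le\ell_H=\sum_{S\supseteq H}w_S(1+\eta)^{|S\setminus H|}\le M\rho^He^{(1+\eta)\Lambda}.$$
By (15), its variance is at most
$$CM\sum_{H\ne\emptyset}\sigma^{|H|}\ell_H=CM\sum_Sw_S\big\{(1+\eta+\sigma)^{|S|}-(1+\eta)^{|S|}\big\}\le C\sum_Sw_S|S|x^{|S|}\le C\Gamma W .$$
The last inequality uses $|S|\le\Gamma e^{|S|/\Gamma}$ and (11). Since $\Gamma/W\le C(1/W+1/\tau)\to0$, Chebyshev's inequality gives the first bound.

*Second bound in (14).* By independence across coordinates,
$$E\sum_T\rho^Tf(T)^2=\phi^\top\Big(\bigotimes_kG_k\Big)\phi,\qquad G_k=\begin{pmatrix}1+\rho_k&\eta\rho_k\\ \eta\rho_k&(1+\sigma)\rho_k+(1+\eta)^2\rho_k^2\end{pmatrix}.$$
Each $G_k$ is an expected Gram matrix and hence positive semidefinite. Replacing its off-diagonal entries by zero and adding $|\eta|\rho_k$ to both diagonal entries increases it in the semidefinite order. Thus
$$G_k\preceq e^{C\rho_k}\operatorname{diag}(1,x\rho_k).$$
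Tensor products preserve this order among positive semidefinite matrices. Using $\phi_S\le1$ and (11),
$$E\sum_T\mu_Tf(T)^2\le CM\sum_S\phi_S^2\rho^Sx^{|S|}\le CW .$$
Markov's inequality gives the second bound.

*Third bound in (14).* Expand the exponential in (1), using $\mathbb 1(S\subseteq T)\mathbb 1(S'\subseteq T)=\mathbb 1(S\cup S'\subseteq T)$. This gives
$$h(T)=\sum_{U\subseteq T}h_U,\qquad h_\emptyset=1,\qquad \sum_{U\ne\emptyset}|h_U|\le e^R-1\le CR .\tag{16}$$
Hence $\sum_T\mu_Tf(T)=\sum_Uh_UZ_U$, where $Z_U=M\sum_{T\supseteq U}\rho^Tf(T)$.

For the term of $f$ indexed by $S$, the sum over $T\supseteq U$ factorizes. Coordinate $k$ contributes $-\rho_k$ on $S\cap U$, $\rho_k$ on $U\setminus S$, $\hat\rho_k-\rho_k$ on $S\setminus U$, and $1+\rho_k$ elsewhere. Grouping terms by $V=S\cap U$,
$$Z_U=\sum_{V\subseteq U}(-1)^{|V|}\rho^{U\setminus V}Z_{U,V},\qquad Z_{U,V}=\sum_{J\cap U=\emptyset}w_{V\cup J}\,\pi_{U\cup J}\prod_{k\in J}(\eta+\xi_k),$$
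where $\pi_{U\cup J}=\prod_{k\notin U\cup J}(1+\rho_k)\le e^\Lambda$. By (9), (10) and (13),
$$|EZ_{U,\emptyset}|\le C\eta^2W_2\le C/\varepsilon,\qquad |EZ_{U,V}|\le C\omega(V)\le C\tau\quad(V\ne\emptyset).$$

Now let $\ell_H$ be the coefficient of $\xi^H$ in $Z_{U,V}$, where $H$ is nonempty and disjoint from $U$. If $|V\cup H|\ge2$, then (9) gives $|\ell_H|\le C\omega(V\cup H)$. In the remaining case, $V=\emptyset$ and $H=\{k\}$. Every contributing $J$ then contains a pair $\{j,k\}$, so (9) gives $|\ell_H|\le C\sum_{j\ne k}\omega(\{j,k\})$.

In both cases $|\ell_H|\le CM\rho^H$, and summing the bounds gives $\sum_{H\neq\emptyset}|\ell_H|\le CW$. By (15) and $M\sigma^{|H|}\le C$, we obtain $\operatorname{Var}Z_{U,V}\le CW\le C\varepsilon^{-2}$.

Since $\sum_{V\subseteq U}\rho^{U\setminus V}\le e^\Lambda$, it follows that $E|Z_\emptyset|\le C/\varepsilon$ and $E|Z_U|\le C(\tau+1/\varepsilon)$ for every $U$. By (16) and $R\tau=1/\varepsilon$,
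$$E\Big|\sum_T\mu_Tf(T)\Big|\le C/\varepsilon+CR(\tau+1/\varepsilon)\le C/\varepsilon .$$
Markov's inequality completes the proof of (14).

**Step 4: the plug-in.** Let $\hat M=-\sum_{T\ne\emptyset}N_T^{(4)}f(T)/f(\emptyset)$. Then
$$(M-\hat M)f(\emptyset)=\sum_T\mu_Tf(T)+\sum_{T\ne\emptyset}(N^{(4)}_T-\mu_T)f(T).$$
By (14), the first sum has absolute value at most $C/\varepsilon$, and the second is centered with variance at most $CW$. Dividing by $Mf(\emptyset)\ge cW$ gives $|\hat M/M-1|\le C\varepsilon$ with high probability.

Also, with high probability, $|8n_4/n-1|\le Cn^{-1/2}\le C\varepsilon$. Since $\hat\theta_{\rm cap}=\log(\hat M/n_4)$ and $\theta=\log(8M/n)$, we conclude that $|\hat\theta_{\rm cap}-\theta|\le C\varepsilon$. Together with Step 1, this proves (ii). ∎

### 7.4 Validity and length of the confidence interval

**Lemma 3.** *On $\mathcal M(R,\Lambda)$, the pair $(\theta(P_n),\hat s)$ is calibrated to $s_n(P)$.*

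*Proof.* Markov's inequality gives $\Pr(\hat s\le ts_n)\le t^2$, which proves (i). Since $P([K])/P(T)\le e^{2R}\rho^{[K]\setminus T}$,
$$\frac1{P([K])}\le\sum_{T\ne\emptyset}\frac1{P(T)}-1\le\sum_{T\ne\emptyset}\frac1{P(T)}\le\frac{e^{2R+\Lambda}}{P([K])}.\tag{17}$$
Let $\Delta_T=P_n(T)/P(T)-1$. By (17), both $\sum_T\Delta_T^2$ and $\{\sum_T(-1)^{|T|+1}\Delta_T\}^2$ have expectation at most $Cs_n^2$. With probability at least $1-\alpha$, both are therefore at most a constant times $s_n^2$.

For small $s_n$, this implies $\max_T|\Delta_T|\le1/2$ and hence $\hat s\le\sqrt2s_n$. Applying $|\log(1+z)-z|\le z^2$, valid for $|z|\le1/2$, to (2) proves (ii). ∎

*Proof of Theorem 2.* We first show that $(\hat\theta,\hat r)$ is calibrated to $r_n$. Take common constants $c,C$ in Lemmas 2 and 3 at level $\alpha/4$. Property (i) follows from a union bound.

Suppose $r_n\le c/C^2$. With probability at least $1-\alpha$, the event in (i) holds for both pairs, and the event in (ii) holds for each pair whose rate is at most $c$. Then $\hat r\le Cr_n$, and the rate $u$ of the selected pair satisfies
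$$u\le C\hat r\le C^2r_n\le c .$$
The selected estimator therefore has error at most $C^3r_n$. This proves calibration.

Now let $c,C$ be calibration constants for $(\hat\theta,\hat r)$ at level $\alpha/2$, and set $c_1=c/C$ and $C_1=C^2$. If $r_n>c$, then (i) gives $I=\mathbb R$ with probability at least $1-\alpha/2$. If $r_n\le c$, then with probability at least $1-\alpha$,
$$|\hat\theta-\theta|\le Cr_n\le C^2\hat r\quad\text{and}\quad\hat r\le Cr_n .$$
Thus $I$ is honest. When $r_n\le c/C^2$, the same event gives $\hat r\le c_1$ and $\mathrm{length}(I)\le2C^3r_n$. ∎

### 7.5 Minimax error for samples of comparable size

*Proof of Theorem 3.* Constants may now depend on the fixed $R$. On $\mathcal B_K$ we have $1/2\le e^{-\theta}\le e^{R+2}$, so differences in $\theta$ and in $\psi$ are comparable.

Let $P_0$ have no interactions and $\rho_k=1/K$. The alternative in Theorem 1 then belongs to $\mathcal B_K$. Since $(1-\alpha)/2>\alpha$, Theorems 1 and 2 give
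$$c\min\{1,r_n(P_0)\}\le r^*(n,K)\le C\sup_{P\in\mathcal B_K}\min\{1,r_n(P)\}.$$
It remains to evaluate $r_n$ uniformly over $\mathcal B_K$.

For $|S|=j\ge1$, we have $|\log P(S)+j\log K|\le Cj$. Write $\binom K{\le j}=\sum_{i\le j}\binom Ki$ and recall that
$$(K/j)^j\le\binom Kj\le\binom K{\le j}\le(eK/j)^j .$$
It follows that
$$\binom Kj\min_{|S|=j}P(S)\ge j^{-j}e^{-Cj},\qquad P(|T|>j)\le C\sum_{i>j}\frac{2^i}{i!}\le j^{-j}e^{Cj}.$$
Put $v(j)=(\log n-j\log j)/2$. For $2\le j\le K$,
$$\min\Big\{\log\binom Kj,\ v(j)-Cj\Big\}-C\ \le\ \log\frac1{\varepsilon_n}\ \le\ \max\Big\{\log\binom K{\le j},\ v(j)+Cj\Big\}+C.\tag{18}$$
For the left inequality, keep only the sets of size $j$ in (3). For the right inequality, use (5) with $D=\{S\in\mathcal I:|S|\le j\}$. In addition, by (5) with $D=\mathcal I$ and by (4),
$$\log(1/\varepsilon_n)\le K\log2+C,\qquad |\log(1/s_n)-v(K)|\le CK .\tag{19}$$

If $j/L\to\gamma\in[0,\infty)$, then $v(j)\pm Cj=\{(1-\gamma)/2+o(1)\}\log n$. If $\liminf K/L>1$, then (19) gives $s_n\to\infty$.

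(a) By (19), $\log(1/\varepsilon_n)\le o(\log n)$, while $\log(1/s_n)=\{(1-\kappa)/2+o(1)\}\log n$.

(b) Take $j\sim\gamma L$ with $0<\gamma<\min(1,\kappa/2)$. The left side of (18) and Stirling's formula give
$$\log_2(1/\varepsilon_n)\ge\{\kappa H_2(\gamma/\kappa)+o(1)\}L .$$
Let $\gamma$ increase to $\min(1,\kappa/2)$. For $\kappa\le2$, the matching bound is in (19). For $\kappa>2$, use the right side of (18) with $1<\gamma<\kappa/2$ and the inequality $\binom K{\le j}\le2^{KH_2(j/K)}$, and let $\gamma$ decrease to one.

(c) Take $j\sim L/(2\beta+1)$. The logarithms of both binomial expressions in (18), as well as $v(j)\pm Cj$, equal $\{\beta/(2\beta+1)+o(1)\}\log n$.

(d) We always have $r_n\ge n^{-1/2}$. If $K\ge n^\gamma$ eventually, a fixed integer $j\ge\max\{2,1/(2\gamma)\}$ in (18) gives $\varepsilon_n=O(n^{-1/2})$.

Conversely, suppose $\log K=o(\log n)$ along a subsequence. For every fixed $j$, (5) gives
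$$\limsup\frac1{\sqrt n\,\varepsilon_n}\le2(j^{-j}e^{Cj})^{1/2}$$
along that subsequence. Letting $j\to\infty$ shows that $\sqrt n\,\varepsilon_n\to\infty$. Since $K\to\infty$, also $\sqrt n\,s_n=P([K])^{-1/2}\to\infty$.

(e) The lower bound follows from (b) by letting $\kappa$ decrease to one. For the upper bound, fix $t\in(0,1)$. Uniformly over $K\le(1-t)L$, (19) gives
$$\log(1/s_n)\ge(t/2-o(1))\log n,$$
which eventually exceeds $L$. For $K>(1-t)L$, take $j=\lfloor(1-t)L/2\rfloor$. Then
$$\binom Kj\ge\binom{2j}j=2^{(1-t-o(1))L},\qquad v(j)-Cj\ge(1/4-o(1))\log n .$$
By (18), $\varepsilon_n\le2^{-(1-t-o(1))L}$ uniformly over these $K$. Let $t$ decrease to zero. ∎

### 7.6 Unequal samples and the efficiency bound

*Proof of Proposition 1.* Constants may depend on $R$ and $\beta$, and $\theta$ is bounded. For $1/\beta<p<1$,
$$\sum_{S\in\mathcal I}P(S)^p\le C\exp\Big(\sum_{k\geq1}k^{-\beta p}\Big)<\infty .$$
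Using $\min(x,y)\le x^py^{1-p}$ in (3) gives $1\le C_pn^p\varepsilon_n^{1+p}$. Letting $p$ decrease to $1/\beta$ yields $\varepsilon_n\ge n^{-1/(\beta+1)-o(1)}$.

For the reverse bound, let $J=\lfloor n^{1/(\beta+1)}\rfloor$. Each pair $\{1,k\}$ with $2\le k\le J$ has expected count at least $cJ$. Hence
$$1\ge(J-1)\min(cJ\varepsilon_n^2,\ \varepsilon_n/R),$$
which gives $\varepsilon_n\le C/J$. Finally, $nP([K])\le Cn(K!)^{-\beta}\to0$, so $r_n=\varepsilon_n$ for large $n$. ∎

*Proof of Proposition 2.* We have $r_n/s_n=\min(1,\varepsilon_n\sqrt m)$. The lower bound follows from $1=F(\varepsilon_n)\le2^K\varepsilon_n/R$.

For the upper bound, (17) gives $nP(S)\ge cm$ for every $S\in\mathcal I$, and $|\mathcal I|\ge2^{K-2}$. Thus
$$1\ge2^{K-2}\min(cm\varepsilon_n^2,\ \varepsilon_n/R),$$
so $\varepsilon_n\le C(2^{-K/2}m^{-1/2}+R2^{-K})$. ∎
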